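# Depth for Dimension: A Kesten–Stigum Law for Neighborhood Encodings in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recommender systems that compress a side graph into one code per user and then fit a regularized linear model to the codes. We determine how long the code must be as a function of its depth. In a sparse block model with $n$ users and average degree $\Delta$, a preference factor with eigenvalue $\lambda$ has Kesten–Stigum ratio $\rho=\lambda^2/\Delta$. When $\rho>1$, we show that the depth-$d$ Bloom filter encoding Graph DNA explains a constant share of the factor with $O(n/\rho^d)$ bits. Our main result is that no encoder does substantially better. For depths up to about $\frac14\log_\Delta n$, every function of the $d$-hop neighborhood needs $\Omega(n/(d\rho^d))$ coordinates. This covers message-passing networks of unlimited width with node identifiers and random features. When $\rho\le1$, nearly $n$ coordinates are needed at all these depths. For two communities we also follow Graph DNA to arbitrary depth, and find that its shortest useful code has length $n^{2-2\log_\Delta\lambda}$ up to logarithmic factors.

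## 1 Introduction

Friends tend to share tastes, so a social graph carries information about users who have rated few items. Recommender systems use this information through Laplacian penalties [17] or graph features [4]. Wu, Yu, Rao, Sharpnack and Hsieh [21] proposed Graph DNA, which stores the $d$-hop neighborhood of each user in a Bloom filter with $c$ bits. They proved that common bits track neighborhood overlap, and they observed that deeper filters often predict ratings better.

Their theorem concerns overlap rather than prediction, and it leaves three questions open. Why should depth help, when distant users say so little about each other? Can a code of logarithmic length be enough? Would a more elaborate encoder, such as a graph neural network, give a shorter code?

In this paper, we answer these questions for regularized linear prediction in the sparse block model. The answer is the law

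$$c\cdot\rho^{\,d}\approx n .$$

If $\rho>1$, each hop divides the required dimension by $\rho$. Graph DNA attains this rate (Theorem 2). Up to depth about $\frac14\log_\Delta n$, no encoder of the same depth improves on it by more than a factor $O(d)$ (Theorem 1). For two communities, Graph DNA keeps improving until depth about $\log_\Delta n$ and then stops, while its dimension is still polynomial in $n$ (Theorem 3).

The main difficulty is the lower bound for arbitrary encoders. For $\rho>1$ the whole graph does reveal the factor, and the linear weights may depend on the whole graph. We must therefore show that local functions cannot coordinate their signs, even though their neighborhoods overlap and they share all their randomness.

**Related Work.** Propagating set sketches [5] along edges goes back to Cohen [9], and is used for link prediction in [8]. Position-aware networks use distances to random anchor sets [23]. Yan et al. [22] bound the information that positional encodings need in order to identify a node. Loukas [13] proves worst-case depth–width bounds by limiting the size of messages. Our bound is average-case and allows messages of any size.

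The ratio $\rho$ comes from the work of Kesten and Stigum [12], and it governs community detection in sparse graphs [7, 15, 16]. Spectral methods based on graph powers and distance matrices reach the threshold $\rho=1$ [1, 20], but they operate on an $n\times n$ matrix. A single local rule is known to have vanishing correlation with the communities; see [11]. If a fraction $\varepsilon$ of the labels is revealed, the scale $\varepsilon\rho^d\approx1$ is familiar from broadcasting on trees [10]. To our knowledge, no earlier result determines the dimension needed by a local encoding.

Our correlation estimate is modeled on the bound of Backhausz, Szegedy and Virág [3] for factors of i.i.d. on regular trees. Here the tree is itself random, and the estimate must be transferred to a finite graph with error $O(1/n)$ per pair of users. We also use the size-biasing of branching processes [14] and the sampling argument behind random features [18]. Pairwise correlation bounds were used to limit learning in [2].

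## 2 Methodology

### 2.1 Preference Graphs and Encoders

The users are $1,\dots,n$, and we call these numbers their *names*. They have independent types $\tau_u$, drawn from a distribution $\pi$ on a finite set. Given the types, each edge $uv$ belongs to $G$ independently with probability $W(\tau_u,\tau_v)/n$, where $W$ is symmetric and nonnegative. All types have the same expected degree:
$$\sum_{\tau'}\pi(\tau')W(\tau,\tau')=\Delta>1 .$$

A *preference factor* is a vector $\sigma_u=f(\tau_u)$, where $f$ has mean $0$ and variance $1$ under $\pi$, and
$$\sum_{\tau'}\pi(\tau')W(\tau,\tau')f(\tau')=\lambda f(\tau),\qquad 0<\lambda<\Delta .$$
We put $\theta=\lambda/\Delta$ and $\rho=\lambda^2/\Delta$. The *two-community model* has uniform types in $\{\pm1\}$, with $W(\tau,\tau')=\Delta+\lambda\tau\tau'$ and $f(\tau)=\tau$. The model is fixed as $n\to\infty$, and constants may depend on it.

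Let $\mathcal N_d(u)$ be the set of users within distance $d$ of $u$. The *view* $V_d(u)$ is the graph on $\mathcal N_d(u)$, rooted at $u$, that contains all edges meeting $\mathcal N_{d-1}(u)$. It shows names but not types. It is all that $u$ can learn in $d$ rounds of message passing.

A *depth-$d$ encoder* assigns to $u$ a vector $\phi(u)\in\mathbb R^c$. This vector is an arbitrary function of $V_d(u)$ and of a shared random seed that is independent of $(G,\tau)$. The encoder may know the model, and it may have been trained on other graphs. We write
$$\|\phi\|^2=\frac1n\sum_u\mathbb E\|\phi(u)\|^2$$
and call $\phi$ *normalized* if $\|\phi\|^2\le c$. Binary codes and standardized features are normalized.

We measure an encoder by the share of the factor that ridge regression explains:
$$\operatorname{Gain}_\eta(\phi)=1-\mathbb E\min_{w\in\mathbb R^c}\Big[\frac1n\sum_u\big(\sigma_u-\langle w,\phi(u)\rangle\big)^2+\eta\|w\|^2\Big],\qquad\eta>0. \tag{1}$$
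The minimum is inside the expectation, so $w$ may depend on the graph and on all the types. Some restriction on the predictor is unavoidable, because $\lceil\log_2n\rceil$ bits identify a user and a lookup table then fits any target.

### 2.2 The Dimension of a Neighborhood Encoding

We use Graph DNA with independent bits and without the saturation cap of [21]. Each user sets $qc$ bits on average.

> **Algorithm 1** (Graph DNA with length $c$, depth $d$ and density $q$)
> 1. Give every user $c$ independent bits, each equal to $1$ with probability $q$.
> 2. Repeat $d$ times: replace every code by the bitwise OR of itself and its neighbors' codes.

If $S_j$ is the set of users whose $j$th bit starts at $1$, then the output is $\phi_j(u)=\mathbf 1\{\mathcal N_d(u)\cap S_j\ne\emptyset\}$.

Our main theorem applies to this encoder and to every other. Put $\Gamma_d=d\rho^d$ if $\rho>1$, and $\Gamma_d=d^4$ if $\rho\le1$.

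**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all large $n$. If $d\ge1$ and $\Delta^d\le n^{1/4}/\log^2n$, then every normalized depth-$d$ encoder with $c$ coordinates satisfies, for every $\eta>0$,*
$$\operatorname{Gain}_\eta(\phi)\le\delta+C\sqrt{\frac{c\,\Gamma_d}{\eta\,n}} .$$

**Theorem 2.** *Let $\rho>1$ and $d\ge1$. Suppose that $\Delta^d\le\sqrt n$, or that the model is the two-community model and $\Delta^d\le n/\log^2n$. For $\zeta\in(0,1]$, Algorithm 1 with $q=\zeta\Delta^{-d}$ satisfies*
$$\operatorname{Gain}_\eta(\phi)\ \ge\ \frac{1-C\zeta-o(1)}{\dfrac{\rho}{\rho-1}+\dfrac{1+\eta}{\zeta}\cdot\dfrac{n}{c\rho^d}} .$$

**Remark 1.** Fix $\eta$ and $\rho>1$, and fix a target gain in $(0,1-1/\rho)$. In the range of Theorem 1, the least dimension that reaches the target lies between $\Omega(n/(d\rho^d))$ and $O(n/\rho^d)$.

**Remark 2.** Theorem 1 also has a form that does not refer to coordinates. Take any $c$-dimensional space of functions of the view, and choose a basis that is orthonormal for the norm $\|\cdot\|$ above. Then $\|w\|$ is the root mean square of the predictor on an independent graph. So no predictor of bounded root mean square in that space has constant gain, unless $c=\Omega(n/\Gamma_d)$.

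Theorem 1 needs some limit on the depth, since an encoder that sees a whole component can run a global algorithm. For distance-based codes the limit can be removed. An *anchor encoder* of depth $d\le\infty$ has coordinates
$$\phi_j(u)=\psi_j\big(\min\{\operatorname{dist}(u,S_j),\,d+1\}\big),\qquad |\psi_j|\le1,\quad |S_j|\le n/2 .$$
The sets $S_j$ and the functions $\psi_j$ are independent of $(G,\tau)$ and otherwise arbitrary. Bloom filter bits and bounded functions of landmark distances have this form.

**Theorem 3.** *In the two-community model with $\rho>1$, every anchor encoder of depth $d\le\infty$ satisfies*
$$\operatorname{Gain}_\eta(\phi)\le o(1)+\frac{C\log^6n}{\eta}\cdot\frac{c\,\rho^{\min\{d,\ \log_\Delta n\}}}{n}.$$

**Remark 3.** We have $n/\rho^{\log_\Delta n}=n^{2-2\log_\Delta\lambda}$. By Theorems 2 and 3, this is the shortest Graph DNA code with constant gain at fixed $\eta$, over all depths and up to logarithmic factors. The exponent is always positive. For example, if $\Delta=15$ and $\lambda=9$, each hop saves a factor $5.4$ and the final length is about $n^{0.38}$.

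Theorem 1 follows from the more precise Theorem 4 in the Appendix, where all proofs are given. The idea is to split an encoder into martingale differences, one for each level of the view. For a single difference, pairs of users with disjoint views contribute a negligible amount. Pairs at distance $r\le2d$ have label correlation $\theta^r$, while their code correlations add up to only about $\Delta^{r/2}$ per user. The product is $\rho^{r/2}$, which is largest at $r=2d$.

## 3 Collaborative Filtering with Neighborhood Encodings

Suppose the rating matrix is $R=\sum_{k}s_k\,\sigma^{(k)}v_k^\top$. Here the $\sigma^{(k)}$ are preference factors with ratios $\rho_k$, and the item vectors $v_k$ are orthonormal. Let $\Phi$ be the $n\times c$ matrix of codes. Expanding the rows of $\Theta$ in an orthonormal basis that contains the $v_k$ gives
$$\mathbb E\min_\Theta\Big[\frac1n\|R-\Phi\Theta\|_F^2+\eta\|\Theta\|_F^2\Big]=\sum_ks_k^2\big(1-\operatorname{Gain}^{(k)}_\eta(\phi)\big).$$

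The density in Theorem 2 can be chosen to be the same for all factors, so one code serves them all. A code of length $c$ picks up the factors in order of strength. A factor with $\rho_k>1$ appears near depth $\log(n/c)/\log\rho_k$, provided this depth lies in the range of our theorems. A factor with $\rho_k\le1$ needs $c=\Omega(n/\log^4n)$ throughout the range of Theorem 1.

The weights can be learned from few users. Binary codes have squared norm at most $c$. Ridge regression on $m\ge4c/\eta$ uniformly sampled users therefore has expected squared error at most $1+O(c/(\eta m))$ times the minimum in (1) [19, Chapter 13]. For fixed $\eta$, it suffices to know the factor for $O(n/\rho^d)$ users.

## 4 Conclusion

We have shown that depth buys dimension at the Kesten–Stigum rate, and that Bloom filters attain this rate. Our lower bounds concern regularized linear predictors that access the graph only through the codes. They do not cover unregularized or nonlinear predictors, encoders fitted to the same graph, or an additional Laplacian penalty on $G$. The optimal dimension of general encoders beyond depth $\frac14\log_\Delta n$ also remains open.

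## References

[1] E. Abbe, E. Boix-Adserà, P. Ralli, C. Sandon. Graph powering and spectral robustness. *SIAM J. Math. Data Sci.*, 2020.

[2] E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

[3] Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Structures & Algorithms*, 2015.

[4] R. van den Berg, T. Kipf, M. Welling. Graph convolutional matrix completion. arXiv:1706.02263, 2017.

[5] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.

[6] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

[7] C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[8] B. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. *ICLR*, 2023.

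[9] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

[10] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[11] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

[12] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[13] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[14] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.

[15] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[16] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

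[17] N. Rao, H.-F. Yu, P. Ravikumar, I. Dhillon. Collaborative filtering with graph information: consistency and scalable methods. *NeurIPS*, 2015.

[18] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.

[19] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] L. Stephan, L. Massoulié. Robustness of spectral methods for community detection. *COLT*, 2019.

[21] L. Wu, H.-F. Yu, N. Rao, J. Sharpnack, C.-J. Hsieh. Graph DNA: deep neighborhood aware graph encoding for collaborative filtering. arXiv:1905.12217, 2019.

[22] Z. Yan, Z. Xie, C. Liu, Y. Lv, R. Duan. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030, 2026.

[23] J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. *ICML*, 2019.

## 5 Appendix

### 5.1 Theory for Local Encoders

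**Theorem 4.** *Under the assumptions of Theorem 1, there is a set $\mathcal U$ of users, determined by $G$, with $\mathbb P(u\notin\mathcal U)\le\delta$ for each $u$, such that every depth-$d$ encoder satisfies*
$$\mathbb E\Big\|\frac1n\sum_{u\in\mathcal U}\sigma_u\phi(u)\Big\|\le C\sqrt{\frac{\Gamma_d}{n}}\ \|\phi\| .$$

*Proof of Theorem 1.* Let $z=\frac1n\sum_{u\in\mathcal U}\sigma_u\phi(u)$. Since $f$ is bounded, comparison with $w=0$ shows that the minimizer in (1) has $\|w\|\le C/\sqrt\eta$. Dropping nonnegative terms, the objective is at least
$$\frac1n\sum_{u\in\mathcal U}\sigma_u^2-2\langle w,z\rangle .$$
Hence $\operatorname{Gain}_\eta(\phi)\le\delta\max f^2+C\,\mathbb E\|z\|/\sqrt\eta$. Apply Theorem 4 and rescale $\delta$. ∎

#### 5.1.1 The Limiting Tree

Let $\mathcal T$ be a Galton–Watson tree with root $o$ and Poisson$(\Delta)$ offspring. Give its vertices independent uniform names from $\{1,\dots,n\}$. Let $T_t(v)$ be the ball of radius $t$ rooted at $v$. Put $T_t=T_t(o)$, and let $\nu$ be its law. For a function $g$ of depth-$t$ views, write
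$$\|g\|_\nu^2=\mathbb E\,g(T_t)^2,\qquad \bar g=\mathbb E[g(T_t)\mid T_{t-1}].$$

Let $\mathcal T^{(r)}$ consist of a path $x_0,\dots,x_r$ with an independent copy $\mathcal T_i$ of $\mathcal T$ rooted at each $x_i$. A Poisson variable $N$ with mean $\mu$ satisfies $\mathbb E[Nh(N)]=\mu\,\mathbb Eh(N+1)$. Applying this along a path gives
$$\mathbb E\sum_{v:\ \operatorname{dist}(o,v)=r}h(\mathcal T,o,v)=\Delta^r\,\mathbb E\,h(\mathcal T^{(r)},x_0,x_r). \tag{2}$$
In particular, the roles of $o$ and $v$ may be exchanged in such sums.

**Lemma 1.** *Let $\mu\ge\Delta$ and $s=(\Delta-1)/3$. Suppose that $Z_0=1$ and that $\mathbb E[e^{xZ_{t+1}}\mid Z_0,\dots,Z_t]\le\exp(\mu Z_t(e^x-1))$ for all $x\ge0$. Then $\mathbb E\exp(sZ_t/\mu^t)\le e^{2s}$.*

*Proof.* Put $y_0=s\mu^{-t}$ and $y_{i+1}=\mu(e^{y_i}-1)\le\mu y_ie^{y_i}$. The expectation is at most $e^{y_t}$. By induction $y_i\le2s\mu^{i-t}$ for $i\le t$, because $\sum_{k<i}y_k\le2s/(\mu-1)<\ln2$. ∎

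Put $K=n^{1/4}$ and $L=C_0(d+\log(1/\delta))$, where $C_0$ is a large constant. We use two classes of views, both consisting of trees with distinct names.

- A view is *small* if it is such a tree and has at most $K$ vertices.
- A view is *tame* if it is such a tree and, for every $i$, each vertex has at most $L\Delta^i$ descendants $i$ levels below it.

Truncations of tame views are tame. A tame view of depth at most $d$ has $O(L\Delta^d)=o(K)$ vertices, so it is small. By Lemma 1 and a union bound,
$$\mathbb P(T_d\text{ is not tame})\le Cd\Delta^de^{-sL}+K^2/n\le\delta/2 . \tag{3}$$

#### 5.1.2 From the Graph to the Tree

Put $W_2(\tau,\tau')=\sum_{\tau''}\pi(\tau'')W(\tau,\tau'')W(\tau',\tau'')$.

**Lemma 2.** *Let $H$ be a graph on at most $2K$ users, and let $X\subseteq V(H)$ meet every edge of $H$. Let $\mathcal A$ be the event that the edges of $G$ meeting $X$ are exactly those of $H$. Put $\omega=(\Delta/n)^{|E(H)|}e^{-\Delta|X|}$. Then*
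$$\mathbb P(\mathcal A\mid\tau_{V(H)})=\omega\,\Psi\prod_{yz\in E(H)}\frac{W(\tau_y,\tau_z)}{\Delta},\qquad \Psi=1+\kappa+\frac{\Sigma_2-\Sigma_1}{n}+O(1/n).$$
*Here $\Sigma_2$ sums $W_2(\tau_y,\tau_z)$ over unordered pairs in $X$, and $\Sigma_1$ sums $W(\tau_y,\tau_z)$ over non-edges of $H$ that meet $X$. The number $\kappa=O(n^{-1/2})$ does not depend on the types. In particular, $\Psi=1+O(n^{-1/2})$.*

*Proof.* The non-edges inside $V(H)$ contribute a factor $\exp(-\Sigma_1/n+O(K^2/n^2))$. After averaging over its type, each user outside $V(H)$ independently has no neighbor in $X$ with probability
$$1-\Delta|X|/n+\Sigma_2/n^2+O(K^3/n^3).$$
Raising this to the power $n-|V(H)|$ gives
$$\exp\big(-\Delta|X|+\kappa+\Sigma_2/n+O(K^3/n^2)\big),\qquad\kappa=\frac{\Delta|X||V(H)|-\Delta^2|X|^2/2}{n}.$$
Now expand the exponential, using $K^2/n=n^{-1/2}$. ∎

Suppose $H$ is a forest. The product in Lemma 2 then turns the independent types into a stationary reversible Markov chain on each component. Under this law, which we denote by $\mathbb E_H$, different components are independent. Within a component,
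$$\mathbb E_H[\sigma_u\mid\tau_y]=\theta^{\operatorname{dist}(u,y)}\sigma_y .$$

The *interior* of a depth-$t$ view consists of its levels $0,\dots,t-1$. The event $V_t(u)=T$ is the event $\mathcal A$ with $H=T$ and $X$ the interior. So for a small view $T$ with root $u$,
$$\mathbb P(V_t(u)=T)=(1+O(n^{-1/2}))\,n\,\nu(T). \tag{4}$$

**Lemma 3.** *Let $1\le t\le d$, and let $g$ be a real function of depth-$t$ views that vanishes unless the view is small. Put*
$$C_r(g)=\mathbb E\sum_{v:\ \operatorname{dist}(o,v)=r}g(T_t(o))\,g(T_t(v)).$$
*Then*
$$\mathbb E\Big(\sum_u\sigma_ug(V_t(u))\Big)^2\le n\sum_{r=0}^{2t}\theta^r|C_r(g)|+Cn\|g\|_\nu^2+Cn^{3/2}\|g\|_\nu\|\bar g\|_\nu .$$

*Proof.* Expand the square as a sum over pairs $(T,T')$ of small views that can occur together, with roots $u$ and $v$. Their joint occurrence is the event $\mathcal A$ for $H=T\cup T'$, with $X$ the union of the interiors. The pair contributes $g(T)g(T')\,\mathbb E[\sigma_u\sigma_v\mathbf 1_{\mathcal A}]$. There are three cases.

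*(a) The views are disjoint.* Here $\omega=n^2\nu(T)\nu(T')$. Let $a$ be the sum of $\theta^{\operatorname{dist}(u,y)}$ over the interior vertices $y$ of $T$, and let $b$ be the same sum over level $t$. Define $a'$ and $b'$ from $T'$ in the same way.

Under $\mathbb E_H$ the two root labels are independent and centered. So of the explicit terms in $\Psi$, only pairs $y\in T$, $z\in T'$ contribute to $\mathbb E_H[\sigma_u\sigma_v\Psi]$. For such a pair,
$$\mathbb E_H[\sigma_u\sigma_vW(\tau_y,\tau_z)]=\lambda\,\theta^{\operatorname{dist}(u,y)+\operatorname{dist}(v,z)},$$
and the same holds for $W_2$ with $\lambda^2$ in place of $\lambda$. Therefore
$$\mathbb E[\sigma_u\sigma_v\mathbf 1_{\mathcal A}]=n\,\nu(T)\nu(T')\big[(\lambda^2-\lambda)aa'-\lambda ab'-\lambda ba'+O(1)\big].$$
The $O(1)$ term contributes $O(n)\|g\|_\nu^2$ in total.

Extend the remaining sum to all pairs of small views. For a fixed $T$, the small views that share a name with it have $\nu$-measure at most $K^2/n$. Also $a,b,a',b'\le K$. Using $2|g(T)g(T')|\le g(T)^2+g(T')^2$, the extension changes the sum by $O(K^4)\|g\|_\nu^2=O(n)\|g\|_\nu^2$.

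The extended sum factorizes, and each of its terms contains the factor $\mathbb E[ga]$. Since $a$ is a function of $T_{t-1}$, we have $|\mathbb E[ga]|=|\mathbb E[\bar ga]|\le K\|\bar g\|_\nu$. The other factor is at most $K\|g\|_\nu$ in absolute value. This gives the last term of the lemma.

*(b) The union is a tree.* This includes $u=v$. With $r=\operatorname{dist}_H(u,v)\le2t$, Lemma 2 gives
$$\mathbb E[\sigma_u\sigma_v\mathbf 1_{\mathcal A}]=\omega\,\big(\theta^r+O(n^{-1/2})\big).$$
In $\mathcal T$, the expected number of vertices $x$ with $T_t(o)=T$, $T_t(x)=T'$ and distinct names on the union of the two balls is exactly $\omega/n$. Indeed, the name of the root contributes $1/n$, each edge contributes $\Delta/n$, and each vertex of $X$ contributes $e^{-\Delta}$. So this case equals $n\sum_r\theta^rC_r(g)$ up to two errors. One comes from the $O(n^{-1/2})$ term, and the other from pairs of balls whose union repeats a name.

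By the symmetry in (2), in both errors we may replace $|g(T_t(o))g(T_t(x))|$ by $g(T_t(o))^2$, while still requiring both balls to be small. Given a small $T_t(o)$, the expected number of vertices $x$ within distance $2t$ is $O(K\Delta^t)=O(\sqrt n)$. Given also the shape of $\mathcal T$, a ball $T_t(x)$ with at most $K$ vertices creates a repeated name with probability $O(K^2/n)=O(n^{-1/2})$. Both errors are therefore $O(n)\|g\|_\nu^2$.

*(c) The union contains a cycle.* By the same symmetrization, this case contributes at most
$$C\sum_u\mathbb E\Big[g(V_t(u))^2\cdot\#\{v:\ V_t(v)\text{ is small and }V_t(u)\cup V_t(v)\text{ has a cycle}\}\Big].$$
Condition on the types and on $V_t(u)=T$. Explore $V_t(v)$ one vertex at a time, and stop if it exceeds $K$ vertices. Call a newly revealed edge a *hit* if both of its endpoints were already in $T$ or in the exploration. At most $2K^2$ such pairs are tested, and each is an edge with conditional probability $O(1/n)$.

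Every other new edge adds one new vertex to the union. So a cycle requires two hits if $v\notin V(T)$, and one hit if $v\in V(T)$. The expected number of such $v$ is at most
$$n\cdot O(K^4/n^2)+K\cdot O(K^2/n)=O(1).$$
By (4), this case contributes $O(n)\|g\|_\nu^2$. ∎

#### 5.1.3 Correlation Decay of Martingale Differences

Let $F$ be a real function of depth-$d$ views that vanishes unless the view is tame. Define
$$F_t=\mathbb E[F(T_d)\mid T_t],\qquad g_t=(F_t-F_{t-1})\,\mathbf 1\{T_t\text{ is small}\},$$
and extend both by zero to views that are not trees. Then $F_t$ vanishes unless $T_t$ is tame, and $g_t$ vanishes unless $T_{t-1}$ is tame.

In both $\mathcal T$ and $G$, given any tame view of depth $t-1$,
$$\mathbb P(\text{the view of depth }t\text{ is not small})=O(n^{-1/2}). \tag{5}$$
Indeed, the last level has $o(K)$ vertices. By a Chernoff bound, more than $K/2$ new vertices appear with probability $e^{-\Omega(K)}$. A cycle or a repeated name appears with probability $O(K^2/n)$.

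We have $\bar g_t=F_{t-1}\cdot\mathbb P(T_t\text{ is not small}\mid T_{t-1})$. It follows that
$$\|g_t\|_\nu\le\|F\|_\nu,\qquad\|\bar g_t\|_\nu\le Cn^{-1/2}\|F\|_\nu . \tag{6}$$

**Lemma 4.** *For $1\le t\le d$ and $0\le r\le2t$, we have $|C_r(g_t)|\le CL\Delta^{r/2}\|F\|_\nu^2$.*

*Proof.* The case $r=0$ follows from (6). Let $r\ge1$, and write $g=g_t$ and $j=\lceil r/2\rceil$. For each vertex $m$ at level $j$ we define a quantity $A_m$, which is the part of $g$ that can be seen from the direction of $m$.

*Step 1: the quantities $A_m$.* Suppose first that $j<t$. The *block* of $m$ consists of its descendants at level $t$, together with their names and parents. Put
$$A_m=\mathbb E[g\mid T_{t-1},\text{ block of }m].$$
Given $T_{t-1}$, the blocks are independent. So the variables $A_m-\bar g$ are projections of $g$ onto mutually orthogonal subspaces.

Suppose next that $j=t$, and that $m$ has parent $p$ and name $z$. Let $A_m=A(p,z)$ be the conditional mean of $g$, given $T_{t-1}$, when level $t$ is drawn afresh and one extra child named $z$ is attached to $p$. Given $T_{t-1}$, the numbers $N_{p,z}$ of children of $p$ named $z$ are independent Poisson$(\Delta/n)$ variables. Their covariances with $g$ are $(\Delta/n)(A(p,z)-\bar g)$.

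In both cases, Bessel's inequality gives $\mathbb E\sum_m(A_m-\bar g)^2\le\|g\|_\nu^2$. With (6), we obtain
$$\mathbb E\sum_mA_m^2\le2\|g\|_\nu^2+CK\|\bar g\|_\nu^2\le C\|F\|_\nu^2 . \tag{7}$$

*Step 2: conditional independence.* In $\mathcal T^{(r)}$, reveal each $\mathcal T_i$ with $i\ne r/2$ down to depth $t-1-\min\{i,r-i\}$. If $r$ is even, also reveal all of $\mathcal T_{r/2}$.

The only unrevealed part of $T_t(x_0)$ is its last level inside the trees $\mathcal T_i$ with $i<r/2$. The only unrevealed part of $T_t(x_r)$ is its last level inside those with $i>r/2$. So the two values of $g$ are conditionally independent. The conditional mean of the first is $A_{x_j}$, and the conditional mean of the second has the same law by reflection.

Let $Z_r(m)$ be the number of descendants of $m$ at level $r$, with $Z_j(m)=1$. By Cauchy–Schwarz and two applications of (2),
$$|C_r(g)|\le\Delta^r\,\mathbb E A_{x_j}^2=\mathbb E\sum_mA_m^2\,Z_r(m). \tag{8}$$

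*Step 3: counting descendants.* We show that (8) is at most $CL\Delta^{r-j}\|F\|_\nu^2$. This suffices because $r-j\le r/2$. All $A_m$ vanish unless $T_{t-1}$ is tame, so assume that it is.

If $r<t$, then $Z_r(m)\le L\Delta^{r-j}$, and (7) applies. If $r\ge t$, then $\mathbb E[Z_r(m)\mid T_t]=\Delta^{r-t}Z_t(m)$. When $j=t$ we have $Z_t(m)=1$, and (7) applies again.

It remains to treat $j<t\le r$. Given $T_{t-1}$, the variable $Z_t(m)$ is Poisson with mean at most $\mu=L\Delta^{t-j}$. The terms with $Z_t(m)\le8\mu$ are bounded by (7). If $Z_t(m)>8\mu$, then $F_t=0$ whatever the other blocks are, so $|A_m|\le|F_{t-1}|$. The Poisson tail bound gives
$$\mathbb E\big[Z_t(m)\,\mathbf 1\{Z_t(m)>8\mu\}\mid T_{t-1}\big]\le\mu e^{-\mu}\le\mu e^{-L}.$$
There are at most $L\Delta^d\le e^L$ choices of $m$. These terms therefore contribute at most $\Delta^{r-t}\mu\|F\|_\nu^2=L\Delta^{r-j}\|F\|_\nu^2$. ∎

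#### 5.1.4 Proof of Theorem 4

Let $\mathcal U$ be the set of users whose depth-$d$ view is tame. By (3) and (4), $\mathb{P}(u\notin\mathcal U)\le\delta$. By Jensen's inequality we may fix the seed. Let $F$ equal $\phi$ on tame views and zero elsewhere, so that $\|F\|_\nu^2\le2\|\phi\|^2$ by (4). Define $F_t$ and $g_t$ coordinate by coordinate. For every user,
$$F(V_d(u))=F_0(V_0(u))+\sum_{t=1}^d\Big[g_t(V_t(u))-F_{t-1}(V_{t-1}(u))\,\mathbf 1\{V_t(u)\text{ is not small}\}\Big].$$
Multiply by $\sigma_u$ and sum over $u$. We bound the expected norm of each kind of term.

The view $V_0(u)$ is just the name $u$, and the $\sigma_u$ are independent and centered. So the first sum has expected norm at most $\sqrt n\,\|F\|_\nu$.

By (4) and (5), each sum containing the indicator has expected norm at most $Cn\cdot n^{-1/2}\|F\|_\nu$.

For the remaining sums, apply Lemmas 3 and 4 and (6) to each coordinate. Since $\theta\sqrt\Delta=\sqrt\rho$, adding over the coordinates gives
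$$\mathbb E\Big\|\sum_u\sigma_ug_t(V_t(u))\Big\|^2\le CnL\,\|F\|_\nu^2\sum_{r=0}^{2t}\rho^{r/2}.$$

Finally, $\sum_{t=1}^d\big(\sum_{r\le2t}\rho^{r/2}\big)^{1/2}$ is $O(\rho^{d/2})$ if $\rho>1$, and $O(d^{3/2})$ if $\rho\le1$. For fixed $\delta$ we have $L=O(d)$. The total is at most $C\sqrt{n\Gamma_d}\,\|\phi\|$. ∎

### 5.2 Theory for Bloom Filters

#### 5.2.1 Breadth-First Layers

Explore $G$ from a set $S$. Let $\mathcal F_t$ be generated by all the types and by the exploration up to layer $t$. Let $I_t$ be the size of layer $t$, and let $D_t$ be the sum of $\sigma$ over it. Put $N_t=\sum_{i\le t}I_i$. Given $\mathcal F_t$, the unexplored users join layer $t+1$ independently.

Let $\chi$ be the largest deviation of the empirical type frequencies from $\pi$. Then $\|\chi\|_4=O(n^{-1/2})$, and $\chi\le n^{-1/3}$ except with probability $e^{-\Omega(n^{1/3})}$. Moreover,
$$\mathbb E[I_{t+1}\mid\mathcal F_t]\le(\Delta+C\chi)I_t .$$
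If $|S|=1$ and $t\le\log_\Delta n$, Lemma 1 therefore gives
$$\|N_t\|_4\le C\Delta^t,\qquad\mathbb P(N_t>C\Delta^t\log n)\le n^{-10}. \tag{9}$$

In the two-community model we need exact formulas. Define $\Delta'$ and $\lambda'$ by $\Delta'\pm\lambda'=-\ln(1-(\Delta\pm\lambda)/n)$. An unexplored user of type $\pm1$ joins the next layer with probability
$$p_\pm=1-\exp(-\Delta'I_t\mp\lambda'D_t). \tag{10}$$
Let $U_t=n-N_t$, and let $J_t$ be the sum of $\sigma$ over the unexplored users. Put
$$Q_t=\Big|\sum_u\sigma_u\Big|+\sum_{i\le t}|D_i|,$$
so that $|J_t|\le Q_t$.

#### 5.2.2 Proof of Theorem 2

Take $S=\{u\}$, and write
$$D_{t+1}=\lambda D_t+\xi_{t+1}+e_t,\qquad\xi_{t+1}=D_{t+1}-\mathbb E[D_{t+1}\mid\mathcal F_t].$$
By conditional independence, $\mathbb E\xi_t^2$ is at most the expected sum of $\sigma_z^2$ over layer $t$. Counting paths from $u$ bounds this by $\Delta^t$. So the martingale $Y_t=\sigma_u+\sum_{i=1}^t\xi_i/\lambda^i$ satisfies
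$$\mathbb E[\sigma_uY_t]=1,\qquad\mathbb EY_t^2\le\frac{\rho}{\rho-1}.$$
For $t\le d$ we have $\|D_t/\lambda^t-Y_t\|_2\le\mathcal E$, where $\mathcal E=\sum_{i<d}\|e_i\|_2/\lambda^{i+1}$. We claim that $\mathcal E=o(1)$.

In the general model, an unexplored user $z$ joins layer $t+1$ with probability $\sum_yW(\tau_y,\tau_z)/n+O(I_t^2/n^2)$, where $y$ runs over layer $t$. Hence $|e_t|\le C(\chi N_t+N_t^2/n)$. By (9) and $\lambda>\sqrt\Delta$,
$$\mathcal E\le C\big(\Delta^{d/2}/\sqrt n+\Delta^{3d/2}/n\big).$$
This is $o(1)$ when $\Delta^d\le\sqrt n$.

In the two-community model, (10) gives
$$\mathbb E[D_{t+1}\mid\mathcal F_t]=U_te^{-\Delta'I_t}\sinh(\lambda'D_t)+J_t\,\frac{p_++p_-}2 .$$
Hence $|e_t|\le CN_tQ_t/n$. Since $\lambda>1$, we also have $\|Q_t\|_2\le\sqrt n+C\lambda^t(1+\mathcal E)$. The tail bound in (9) now gives
$$\mathcal E\le C\frac{(\Delta/\lambda)^d\log n}{\sqrt n}+C\frac{\Delta^d\log n}{n}(1+\mathcal E)+o(1).$$
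Here $(\Delta/\lambda)^d\le n^{1-\log_\Delta\lambda}$, and the exponent is less than $1/2$. So $\mathcal E=o(1)$ when $\Delta^d\le n/\log^2n$. This proves the claim.

Put $\Lambda=\sum_{t\le d}\lambda^t$, and define
$$h_u=\frac{(1-q)^{|\mathcal N_d(u)|}}{\Lambda}\sum_{z\in\mathcal N_d(u)}\sigma_z .$$
The sum divided by $\Lambda$ is a convex combination of the variables $D_t/\lambda^t$. Using $1-(1-q)^N\le qN$, Cauchy–Schwarz and (9), we get
$$\mathbb Eh_u^2\le\frac\rho{\rho-1}+o(1),\qquad\mathbb E[\sigma_uh_u]\ge1-C\zeta-o(1). \tag{11}$$

We now choose the weights. For a real number $\beta$, let
$$y_j=\sum_z\sigma_z\big(\mathbf 1\{z\in S_j\}-q\big),\qquad w_j=\frac{\beta\,y_j}{cq\Lambda}.$$
Condition on $(G,\tau)$. The $y_j$ are independent and centered, with $\mathbb Ey_j^2\le q\sum_z\sigma_z^2$. The event $\phi_j(u)=0$ says exactly that $S_j$ avoids $\mathcal N_d(u)$. Therefore
$$\mathbb E[y_j\phi_j(u)]=-\mathbb E[y_j(1-\phi_j(u))]=q\Lambda h_u .$$
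So $\langle w,\phi(u)\rangle$ has conditional mean $\beta h_u$. Its conditional variance and $\|w\|^2$ both have expectation at most
$$\frac{\beta^2n}{cq\Lambda^2}\le\frac{\beta^2n}{\zeta c\rho^d}.$$
Substituting this $w$ into (1) gives
$$\operatorname{Gain}_\eta(\phi)\ge2\beta\,\mathbb E[\sigma_uh_u]-\beta^2\Big(\mathbb Eh_u^2+\frac{(1+\eta)n}{\zeta c\rho^d}\Big).$$
Optimize over $\beta$ and apply (11). ∎

#### 5.2.3 Proof of Theorem 3

Put $\ell=\log n$, $d_*=\log_\Delta n$ and $\bar d=\min\{d,d_*\}$. We use the following result of [6, Theorem 3.16]. In a sparse random graph with finitely many types and an irreducible supercritical kernel, all components have diameter $O(\log n)$ with probability $1-o(1)$. Call this event $\mathcal D$.

Fix a nonempty anchor set $S$ with $|S|\le n/2$. Let $I_t^\pm$ count the two types in layer $t$, and let $\mu_t^\pm=\mathbb E[I_{t+1}^\pm\mid\mathcal F_t]$. With probability $1-O(1/n)$, the following three statements hold.

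1. We have $|\sum_u\sigma_u|\le\ell\sqrt n$ and $|D_0|\le\ell\sqrt{I_0}$, by Hoeffding's inequality.
2. We have $|I_{t+1}^\pm-\mu_t^\pm|\le C\ell\sqrt{I_t}$ for all $t$, by Bernstein's inequality and a union bound over at most $n$ layers.
3. We have $U_t\ge\gamma n$ for all $t$, with a constant $\gamma>0$. Indeed, the number of isolated users outside $S$ has mean $\Omega(n)$ and variance $O(n)$.

Assume these statements and $\mathcal D$.

*The relative imbalance contracts.* For nonempty layers put $r_t=D_t/I_t$. By statement 3 and $\lambda<\Delta$, we have $\mu_t^++\mu_t^-=\Omega(I_t)$. So statement 2 gives
$$r_{t+1}=\frac{\mu_t^+-\mu_t^-}{\mu_t^++\mu_t^-}+O\Big(\frac\ell{\sqrt{I_t}}\Big).$$
The fraction equals $(x+y)/(1+xy)$, where $x=J_t/U_t$ and $y=(p_+-p_-)/(p_++p_-)$. Its absolute value is at most $|x|+|y|$.

Since $(1-e^{-s})/s$ is decreasing in $s$, (10) implies
$$|y|\le\frac{\lambda'|D_t|}{\Delta'I_t}=(\theta+O(1/n))\,|r_t| .$$
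We conclude that
$$|r_{t+1}|\le\theta|r_t|+\frac{CQ_t}n+\frac{C\ell}{\sqrt{I_t}} .$$
Iterating from statement 1 gives, for $t\ge1$,
$$|D_t|\le\frac{CI_t}{n}\,Q_{t-1}+C\ell\sum_{k=0}^t\frac{\theta^kI_t}{\sqrt{I_{t-k}}}. \tag{12}$$

*Layers cannot grow too fast.* Statements 1 and 2 give
$$\sqrt{I_{t+1}}\le\sqrt{\Delta(1+\ell/\sqrt n)\,I_t}+C\ell .$$
Hence $\sqrt{I_t}\le C\ell\Delta^{k/2}\sqrt{I_{t-k}}$ for $k\le d_*$. For these $k$, the $k$th summand in (12) is at most $C\ell\sqrt n\,\rho^{k/2}$. For $k>d_*$ it is at most $n\theta^k$.

Both bounds are geometric, and $n\theta^{d_*}=\sqrt{n\rho^{d_*}}$. So for $1\le t\le d$,
$$Q_t\le\Big(1+\frac{CI_t}n\Big)Q_{t-1}+C\ell^2\sqrt{n\rho^{\bar d}} .$$
There are $O(\ell)$ nonempty layers, and $\sum_tI_t\le n$. It follows that $Q_d\le C\ell^3\sqrt{n\rho^{\bar d}}$.

*The gain.* Put $z=\frac1n\sum_u\sigma_u\phi(u)$. The coordinate $\phi_j$ is constant on each layer around $S_j$ up to depth $d$, and also on the set of all remaining users. So $|z_j|\le2Q_d/n$, where $Q_d$ is computed from $S_j$. In any case $|z_j|\le1$, and an empty anchor set gives $\mathbb Ez_j^2\le1/n$. Hence
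$$\mathbb E\big[\|z\|^2\mathbf 1_{\mathcal D}\big]\le\frac{C\,c\,\ell^6\rho^{\bar d}}{n}.$$
The objective in (1) is nonnegative, and it is at least $1-2\langle w,z\rangle+\eta\|w\|^2\ge1-\|z\|^2/\eta$. Therefore
$$\operatorname{Gain}_\eta(\phi)\le\mathbb P(\mathcal D^c)+\frac{C\,c\,\ell^6\rho^{\bar d}}{\eta\,n}. \qquad ∎$$
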